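\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}

\title{How Large a Bias Can Be Learned?\\ Sharp Thresholds for Depth-2 ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how rarely a hidden unit of a depth-2 ReLU network can switch and still be found efficiently. The inputs are Gaussian and the labels carry Gaussian noise of standard deviation $\nu\ge0$. A unit with bias $b$ and output weight $a$ switches with probability about $p=e^{-b^2/2}$. With unlimited time, $1/p$ samples are necessary and sufficient to recover it, up to polynomial factors in the size of the network. For efficient algorithms the answer is $p^{-\rho}$, where
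\[
\rho=\min\Big\{2,\ \big(\kappa+\sqrt{1+\kappa^2}\big)^2\Big\},\qquad \kappa=\nu/|a| .
\]
Our algorithm attains this exponent for every unit of a non-degenerate network, possibly overcomplete, whose weight vectors have coherence bounded below $1/2$. Without the coherence condition it attains exponent $1$ for noiseless labels and exponent $2$ at every noise level. A matching statistical query lower bound holds already for one unit. The same exponent governs prediction: the best efficient mean squared error is $N^{-1/\rho}$, while the statistical optimum is $N^{-1}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Awasthi, Tang and Vijayaraghavan \cite{ATV21} gave a polynomial time algorithm for learning a non-degenerate network
\begin{equation}\label{eq:net}
f(x)=\sum_{i=1}^m a_i\,\sigma(w_i^\top x+b_i),\qquad \sigma(t)=\max(t,0),
\end{equation}
from Gaussian inputs when the biases $b_i$ are not zero. They identified an obstacle that does not exist for bias-free networks. A unit with large $|b_i|$ almost never changes state, so on a finite sample it looks affine. Their algorithm recovers the units with $|b_i|\le c\sqrt{\log N}$ from $N$ samples, for an unspecified constant $c$, and replaces the others by one affine function. They also observed that units with $|b_i|\gg\sqrt{\log N}$ are invisible.

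The constant matters, because it sits in an exponent. Unit $i$ is in its less likely state with probability about $p_i=e^{-b_i^2/2}$, so $c$ decides which power of $1/p_i$ we pay to find it. It also decides how much of the network is still missing after $N$ samples, and hence the learning curve. This suggests the following question.

\smallskip
\emph{Can an efficient algorithm find every unit that the sample has seen switch, and if not, exactly how large a bias can it handle?}
\smallskip

For exact labels the answer is yes, up to polynomial factors. For noisy labels it is no in the statistical query model, at every fixed noise level. The efficient threshold then depends on the ratio $\kappa=\nu/|a_i|$ of the noise level to the output weight, and it has a phase transition at $\kappa=1/\sqrt8$. The table gives the thresholds to leading order, when $\log N$ is much larger than the logarithm of the size of the network. Section~\ref{sec:main} has the precise assumptions.

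\begin{center}
\begin{tabular}{lcc}
\toprule
& samples needed for unit $i$ & largest recoverable $|b_i|$\\
\midrule
unlimited time, any $\kappa$ & $p_i^{-1}$ & $\sqrt{2\log N}$\\
efficient, $\kappa=0$ & $p_i^{-1}$ & $\sqrt{2\log N}$\\
efficient, $0<\kappa<1/\sqrt8$ & $p_i^{-(\kappa+\sqrt{1+\kappa^2})^2}$ & $(\sqrt{1+\kappa^2}-\kappa)\sqrt{2\log N}$\\
efficient, $\kappa\ge1/\sqrt8$ & $p_i^{-2}$ & $\sqrt{\log N}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Conceptual and technical challenges with rare units.}
Unit $i$ contributes about $p_i$ to each Hermite coefficient of $f$, and the sampling error is about $N^{-1/2}$. So the Hermite tensors of the labels can at best give exponent $2$. Even this needs a new perturbation bound, since the rank-$1$ terms have very different sizes and the usual analysis of Jennrich's algorithm loses powers of their ratio. We give a variant whose error for each term depends only on the size of that term.

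To go below exponent $2$ we subtract the units already found and look at unusually large residuals. A rare unit produces such residuals because its output keeps growing past the kink. It becomes detectable once it produces about as many of them as the noise does, and this balance gives the formula for $\rho$. The difficulty is that thresholding is not additive over units, so several units acting together could destroy the low rank structure of the tensors. We search for the units in order of difficulty, and show that in this order their joint effects are negligible.

Both steps only supply directions. Given a direction, we use rejection sampling to move the input distribution onto the kink of the unit. The unit is then no longer rare, and $1/p_i$ samples suffice. Thus the gap between $p_i^{-1}$ and $p_i^{-\rho}$ is the cost of finding the direction.

Section~\ref{sec:prelims} sets up the model, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:main} states the results. Section~\ref{sec:local} shows how to recover a unit from its direction. Section~\ref{sec:global} gives the full algorithm, and Section~\ref{sec:sq} proves the lower bound.

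\subsection{Model Setup and Preliminaries}\label{sec:prelims}

We see independent samples $(x,y)$ with $x\sim\calN(0,I_d)$ and $y=f(x)+\nu\xi$, where $\xi\sim\calN(0,1)$ is independent of $x$. Let $W^{\odot k}$ be the matrix with columns $w_i^{\otimes k}$, and let $s_m$ denote the $m$th singular value. For a constant $\ell\ge1$ we call the problem \emph{$(\ell,B)$-regular} if
\[
\norm{w_i}=1,\qquad 1/B\le|a_i|\le B,\qquad |b_i|\le B,\qquad s_m(W^{\odot\ell})\ge1/B,\qquad 0\le\nu\le B .
\]
Apart from the noise, this is the setting of \cite{ATV21}. The learner knows $\ell$, $\nu$ and a bound $M\ge\max\{2,d,m,B\}$. In proofs we assume that $M$ exceeds a suitable constant, which only affects exponents. Exponents written $O(1)$ depend only on $\ell$ and on the coherence bound $\mu$ of Theorem~\ref{thm:upper}. Tensor norms are Frobenius norms, and $\norm{\cdot}_2$ is the Gaussian $L_2$ norm of a function. Time is counted in arithmetic operations, with eigendecompositions at polynomial cost.

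Since $\sigma(z)-\sigma(-z)=z$, negating $(w_i,b_i)$ changes $f$ by an affine function. As in \cite{ATV21}, units are recovered up to this sign. We write $\dist(w,w')=\min_\pm\norm{w\pm w'}$ and measure the distance between triples $(a,w,b)$ and $(a',w',b')$ by
$|a-a'|+\min_{\zeta=\pm1}\big(\norm{w-\zeta w'}+|b-\zeta b'|\big)$.
Put
\[
t_i=|b_i|,\qquad p_i=e^{-t_i^2/2},
\]
and choose $u_i=\pm w_i$ so that unit $i$ equals $a_i\sigma(u_i^\top x-t_i)$ plus an affine function. The unit is \emph{active} at $x$ if $u_i^\top x>t_i$.

The Gram matrix of $W^{\odot k}$ is the $k$th entrywise power of $W^\top W$. By the Schur product theorem, $s_m(W^{\odot k})\ge1/B$ for all $k\ge\ell$. Also $1-|\iprod{w_i,w_j}|^\ell\ge B^{-2}$ for $i\ne j$, so $\dist(w_i,w_j)\ge M^{-2}$.

\paragraph{Gaussian and Hermite facts.}
Let $\varphi$ be the standard normal density and $\bPhi$ its upper tail. For $s\ge0$ we have $\varphi(s)/(1+s)\le\bPhi(s)\le\frac12e^{-s^2/2}$, and for all $s$ we have $|(\log\bPhi)'(s)|\le1+|s|$. We write $He_k$ for the probabilists' Hermite polynomial and for the Hermite tensor. For a unit vector $u$ and $z=u^\top x$,
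\[
\E[G(z)He_k(x)]=\E[G(z)He_k(z)]\,u^{\otimes k}.
\]
For $k\ge2$, the Hermite coefficients of $f$ were computed in \cite{ATV21}:
\begin{equation}\label{eq:herm}
\hat f_k=\E[y\,He_k(x)]=\sum_{i=1}^m\lambda_{i,k}\,w_i^{\otimes k},\qquad \lambda_{i,k}=a_i\varphi(b_i)He_{k-2}(-b_i).
\end{equation}
Consecutive Hermite polynomials have no common root. Hence, with $A_i=|a_i|\varphi(b_i)$, there is a constant $c_\ell>0$ such that
\begin{equation}\label{eq:roots}
\max\{|\lambda_{i,2\ell+1}|,|\lambda_{i,2\ell+2}|\}\ge c_\ell A_i .
\end{equation}

Let $\calB=\{x:\norm x\le M^2\}$. Its complement has probability at most $e^{-M^4/8}$. By Cauchy--Schwarz, for constant $k$ and any function with $|\Gamma(x)|\le M^{O(1)}(1+\norm x)$,
\begin{equation}\label{eq:ball}
\norm{\E[\Gamma He_k]}\le M^{O(1)}\big(\E[|\Gamma|\one_\calB]+e^{-M^3}\big).
\end{equation}
By Chebyshev's inequality, $n$ samples estimate the mean of a random tensor with second moment $V$ to error $M^6\sqrt{V/n}$, except with probability $M^{-12}$. In particular they estimate $\hat f_k$ to error $M^{O(1)}/\sqrt n$.

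\paragraph{The exponent.}
Define $\rho(\kappa)=\min\{2,(\kappa+\sqrt{1+\kappa^2})^2\}$. It increases from $\rho(0)=1$ to $\rho(1/\sqrt8)=2$ and then stays constant. For $\alpha,t,r>0$,
\begin{equation}\label{eq:two}
\sqrt{\rho(1/\alpha)}\;t\ge r\quad\Longleftrightarrow\quad t\ge r/\sqrt2\ \text{ and }\ r+\alpha t\ge r\sqrt{1+\alpha^2}.
\end{equation}
To read this, think of $N=e^{r^2/2}$ and $\alpha=|a|/\nu$. The first condition on the right says $p\le N^{-1/2}$, so the unit is hidden in averages. The second says that $\xi+\alpha(z-t)$ exceeds $r$ no more often than $\xi$ does, so the unit is hidden among the outliers.

\section{Related Work}\label{sec:related}

Tensor methods for depth-2 networks go back to \cite{JSA15,GLM18,BJW19}, and \cite{ATV21} extended them to ReLU units with biases. We use the formula \eqref{eq:herm} from \cite{ATV21}, its idea of combining two consecutive orders, and its recurrence for the scalars $a_i,b_i$. Recent work removes all non-degeneracy assumptions for positive output weights \cite{Zhe26,DDWZ26}. These results give polynomial sample bounds, and none identifies the dependence on the rarity of a unit.

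For one arbitrarily biased ReLU, Guo and Vijayaraghavan \cite{GV25} give a polynomial time agnostic learner, and Diakonikolas, Kane and Ma \cite{DKM26} study the number of label queries needed. The closest result to ours is by Diakonikolas, Diakonikolas, Kane, Wang and Zarifis \cite{DDKWZ23}. For one Gaussian halfspace of mass $p$ with random classification noise, they show that efficient statistical query algorithms pay $p^{-2}$ and that this can be attained. Our regime $\kappa\ge1/\sqrt8$ is the analogue for ReLU networks. As far as we know, the intermediate exponents and the phase transition are new even for $m=1$, as are the upper bounds for networks. The generative exponent of \cite{DPLB24} describes the dependence on $d$ for a fixed link function. Here the link varies with $N$, and the gap is in the dependence on $p$.

Several of our tools have a history. Thresholding residuals before taking moments is the idea behind filtered PCA \cite{CKM21}. Localization by rejection sampling comes from the halfspace literature, for example \cite{DKS18}, and is also used in \cite{Zhe26}. Lemma~\ref{lem:decomp} is a regularized form of Jennrich's algorithm \cite{Har70}, whose usual robust analysis is in \cite{BCMV14}. Error bounds that scale with each term separately are known for orthogonal tensors \cite{AGHKT14}. The lower bound uses the pairwise correlation method of \cite{FGRVX17} with a hidden direction as in \cite{DKS17}. The curve that appears in Lemma~\ref{lem:idj} is the detection boundary for sparse normal mixtures of Ingster \cite{Ing97} and Donoho and Jin \cite{DJ04}.

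\section{Main Results}\label{sec:main}

Our first result is an algorithm for both parameter recovery and prediction. Each unit gets its own exponent, whatever the biases of the other units are.

\begin{theorem}[Efficient recovery]\label{thm:upper}
Fix constants $\ell\ge1$ and $\mu\in[0,1/2)$. Consider an $(\ell,B)$-regular problem in one of the following cases.
\begin{enumerate}
\item[(i)] There is no further assumption, and $\rho_i=2$.
\item[(ii)] The labels are exact, that is $\nu=0$, and $\rho_i=1$.
\item[(iii)] $|\iprod{w_i,w_j}|\le\mu$ for all $i\ne j$, and $\rho_i=\rho(\nu/|a_i|)$.
\end{enumerate}
In each case there are a constant $C$ and an algorithm that takes $N\ge M^C$ samples, runs in time $M^CN$, and with probability at least $1-1/M$ outputs a list of triples and a network $g$ such that:
\begin{enumerate}
\item[(a)] the triples are within distance $1/M$ of distinct units of $f$;
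\item[(b)] every unit with $N\ge M^Cp_i^{-\rho_i}$ is on the list, with error at most $M^C/\sqrt{Np_i}$;
\item[(c)] $g$ has at most $m+2$ hidden units, and $\norm{f-g}_2^2\le M^CN^{-1/\max_i\rho_i}$.
\end{enumerate}
\end{theorem}

Cases (i) and (ii) need only the non-degeneracy assumption of \cite{ATV21}, so they also cover its smoothed model. Case (iii) covers independent uniformly random directions for any polynomial width $m\le d^L$. Their coherence is $O(\sqrt{\log m/d})$ with high probability, so $\ell=2L+1$ works by Gershgorin's theorem.

Without a limit on time, noise does not change the exponent.

\begin{theorem}[Statistical threshold]\label{thm:stat}
For every $(\ell,B)$-regular problem, conclusions (a)--(c) hold with all $\rho_i=1$ for an algorithm running in time $M^{O(d)}N$. Conversely, $N$ samples from $a\sigma(w^\top x-t)$ with $t\ge0$ are within total variation distance $Ne^{-t^2/2}/2$ of $N$ samples from the zero network.
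\end{theorem}

Our last result shows that the exponent in case (iii) cannot be improved by efficient statistical query algorithms. The oracle $\mathrm{VSTAT}(n)$ of \cite{FGRVX17} models access to $n$ samples. Given a query $\psi(x,y)\in[0,1]$ with mean $\pi$, it returns any value within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$.

\begin{theorem}[Statistical query lower bound]\label{thm:sq}
Let $a,\nu>0$ and $2\le t\le d^{1/6}/2$, and put $p=e^{-t^2/2}$. Let $f_w(x)=a\sigma(w^\top x-t)$ with $w$ uniform on the unit sphere. If
\[
n\le\frac{p^{-\rho(\nu/a)}}{170\,t^3},
\]
then there is a valid $\mathrm{VSTAT}(n)$ oracle with the following property. Any algorithm making $Q$ queries, even knowing $a,t,\nu$, has probability at most $Qe^{-d/(16t^4)}+4e^{-d/9}$ of outputting a unit vector $v$ with $|\iprod{v,w}|\ge1/2$, or a function $g$ with $\norm{g-f_w}_2\le\norm{f_w}_2/2$.
\end{theorem}

For $t=o(d^{1/6})$ with $d\to\infty$, the number of queries needed is superpolynomial in both $d$ and $1/p$. Since $\norm{f_w}_2^2=\Theta(a^2p/t^3)$, the theorem also shows that the rate $N^{-1/\rho}$ in (c) is optimal in this model, for fixed $a$ and $\nu$. For example, when $\nu\ge|a|/\sqrt8$ the best efficient rate is $N^{-1/2}$, although $N^{-1}$ is statistically attainable.

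\section{Local Recovery Algorithm and Analysis}\label{sec:local}

\subsection{Decomposing Tensors with Terms of Very Different Sizes}

The algorithm below attaches an error bound to each vector it returns. We call this bound a \emph{certificate}.

\begin{lemma}\label{lem:decomp}
Let $k\in\{2\ell+1,2\ell+2\}$ and $T=\sum_i\lambda_iw_i^{\otimes k}$ with $|\lambda_i|\le\Lambda$. Suppose we are given $\Lambda$, $\eta>0$ and $\widetilde T$ with $\norm{\widetilde T-T}\le\eta$. There are a constant $c=c(\ell)$ and an algorithm running in time $M^{O(1)}(1+\Lambda/\eta)$ that, with probability $1-M^{-12}$, outputs unit vectors with certificates $\delta\le M^{-3}$ such that:
\begin{enumerate}
\item each vector is within its certificate of some $\pm w_i$, and different vectors belong to different $i$;
\item each $i$ with $|\lambda_i|\ge M^c\eta$ has a vector with certificate at most $M^{c-3}\eta/|\lambda_i|$.
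\end{enumerate}
\end{lemma}

\begin{proof}
Draw $g,g'\sim\calN(0,I_d)$ and put $\omega_i=\iprod{g',w_i}/\iprod{g,w_i}$. Given $g$, the difference $\omega_i-\omega_j$ is Gaussian with standard deviation at least $M^{-2}/(2\norm g)$. So for some $K=M^{O(1)}$, with probability $1-M^{-12}$,
\[
\norm g,\norm{g'}\le K,\qquad |\iprod{g,w_i}|\ge1/K,\qquad |\omega_i-\omega_j|\ge1/K\quad(i\ne j).
\]
In particular $|\omega_i|\le K^2$. Write $x_i=w_i^{\otimes\ell}$ and $x_i'=w_i^{\otimes(k-1-\ell)}$. Contracting one mode of $T$ with $g$ or $g'$ gives the matrices
\[
P=\sum_i\lambda_i\iprod{g,w_i}\,x_ix_i'^\top,\qquad P'=\sum_i\omega_i\lambda_i\iprod{g,w_i}\,x_ix_i'^\top .
\]
Contracting $\widetilde T$ gives estimates $\widetilde P,\widetilde P'$ with error at most $K\eta$. Take a grid of $[-K^2,K^2]$ with spacing at most $\min\{\eta/\Lambda,1/(4K)\}$. For each grid point $\omega$, find $v\ne0$ maximizing
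\[
\frac{\norm{\widetilde Pv}}{\Delta(v)},\qquad\text{where}\quad \Delta(v)^2=\norm{(\widetilde P'-\omega\widetilde P)v}^2+\eta^2\norm v^2 .
\]
This is a symmetric generalized eigenvalue problem.

\emph{Soundness.} Let $\omega_i$ be nearest to $\omega$, and put $c_j=\lambda_j\iprod{g,w_j}\iprod{x_j',v}$. Then $Pv=\sum_jc_jx_j$, and
\[
\Big\lVert\sum_j(\omega_j-\omega)c_jx_j\Big\rVert=\norm{(P'-\omega P)v}\le4K^3\Delta(v).
\]
We have $s_m(W^{\odot\ell})\ge1/B$ and $|\omega_j-\omega|\ge1/(2K)$ for $j\ne i$. Hence $(\sum_{j\ne i}c_j^2)^{1/2}\le8BK^4\Delta(v)$, and so
\[
\norm{\widetilde Pv-c_ix_i}\le K_1\Delta(v),\qquad K_1=9M^2K^4 .
\]
Set $\delta=6K_1\Delta(v)/\norm{\widetilde Pv}$. If $\delta\le M^{-3}$, reshape $\widetilde Pv$ as a $d\times d^{\ell-1}$ matrix $Y$, and output its top left singular vector $\hat w$ with certificate $\delta$. Both $c_ix_i$ and the best rank-$1$ approximation of $Y$ are within $\delta\norm Y/6$ of $Y$. Projecting their difference orthogonally to $\hat w$ gives $|c_i|\sin\angle(\hat w,w_i)\le\delta\norm Y/3$. Since $|c_i|\ge\norm Y/2$, we get $\dist(\hat w,w_i)\le\delta$.

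\emph{Completeness.} Fix $i$ and take the grid point $\omega$ nearest to $\omega_i$. There is a vector $v$ with $\norm v\le B$, $\iprod{x_i',v}=1$ and $\iprod{x_j',v}=0$ for $j\ne i$. For this vector $\norm{(P'-\omega P)v}\le K\eta$. Therefore $\Delta(v)\le5BK^3\eta$, while $\norm{\widetilde Pv}\ge|\lambda_i|/K-BK\eta$. The maximizer has at least this ratio, which gives the second claim for a suitable $c$.

Finally, the true directions are $M^{-2}$ apart, so two outputs belong to the same $i$ exactly when they are within $2M^{-3}$. In each group we keep the output with the smallest certificate.
\end{proof}

\subsection{Recovering the Units with Small Bias}

The next lemma is a version of the recovery theorem of \cite{ATV21}. We need two additional properties: the error is of order $n^{-1/2}$, and no spurious unit is reported.

\begin{lemma}\label{lem:base}
There is a constant $c=c(\ell)$ such that the following holds for $n\ge M^{3c}$. From $n$ samples of an $(\ell,B)$-regular problem, in time $M^{O(1)}n$ and with probability $1-M^{-10}$, we can compute a list of triples that are within $M^c/\sqrt n$ of distinct units. The list includes every unit with $|b_i|\le1$.
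\end{lemma}

\begin{proof}
Compute estimates $\widetilde T_k$ of $\hat f_k$ for $2\ell\le k\le2\ell+3$, with error $\eta=M^{O(1)}/\sqrt n$. Apply Lemma~\ref{lem:decomp} at orders $2\ell+1$ and $2\ell+2$, and merge the outputs by smallest certificate. This gives vectors $\hat w_i$ for $i$ in some set $I$. Negating $(w_i,b_i)$ does not change $\hat f_k$, so we may assume that $\hat w_i$ is close to $+w_i$. By \eqref{eq:roots},
\[
\norm{\hat w_i-w_i}\le\min\{M^{-3},M^{O(1)}\eta/A_i\}\quad(i\in I),\qquad A_i\le M^{O(1)}\eta\quad(i\notin I).
\]
Since $|\lambda_{i,k}|\le M^{O(1)}A_i$, it follows that $\norm{\widetilde T_k-\sum_{i\in I}\lambda_{i,k}\hat w_i^{\otimes k}}\le M^{O(1)}\eta$. The matrix with columns $\hat w_i^{\otimes k}$ has least singular value at least $1/(2B)$. So least squares gives estimates $\hat\lambda_{i,k}$ with error $M^{O(1)}\eta$.

For each $i\in I$ choose $k\in\{2\ell+1,2\ell+2\}$ maximizing $|\hat\lambda_{i,k}|$, and discard $i$ if this value is below $M^{-2}$. By \eqref{eq:roots}, every unit with $|b_i|\le1$ is in $I$ and is kept. For the kept units, the three-term recurrence for $He_k$ gives
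\[
b_i=-\frac{\lambda_{i,k+1}+(k-2)\lambda_{i,k-1}}{\lambda_{i,k}},\qquad a_i=\frac{\lambda_{i,k}}{\varphi(b_i)He_{k-2}(-b_i)} .
\]
Both denominators have absolute value at least $M^{-3}/2$, and $\varphi\cdot He_{k-2}$ is Lipschitz. Substituting the estimates therefore gives $a_i$ and $b_i$ to error $M^{O(1)}\eta$. Kept units have $A_i\ge M^{-O(1)}$, so $\hat w_i$ has error $M^{O(1)}\eta$ as well.
\end{proof}

\subsection{Moving the Distribution onto a Kink}

Let $D$ be a large constant, to be fixed in Section~\ref{sec:wrap}. Exponents written $O(1)$ never depend on $D$. From now on the batch size $n$ and the search radius $R$ satisfy
\begin{equation}\label{eq:nR}
n\ge M^De^{R^2/2},\qquad D\log M\le R^2\le4M^2 .
\end{equation}

\begin{algo}[{\sc Scan}$(v)$]
The input is a unit vector $v$ and a batch of $n$ samples. Put $S=I-(1-1/M)vv^\top$. For each $\tau\in M^{-1}\mathbb Z$ with $|\tau|\le R+1/M$:
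\begin{enumerate}
\item Writing $z=v^\top x$, keep each sample independently with probability
\[
\exp\Big(\frac{z^2}2-\frac{M^2(z-\tau)^2}2-\frac{\tau^2}{2(1-M^{-2})}\Big).
\]
\item Run Lemma~\ref{lem:base} on the kept samples, in the coordinates $x'=S^{-1}(x-\tau v)$.
\item Rewrite the returned units in terms of $x$, normalize their weight vectors, and output them with certificate $M^{O(1)}(ne^{-\tau^2/2})^{-1/2}$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:scan}
With probability $1-M^{-7}$, every triple output by {\sc Scan}$(v)$ is within its certificate of a unit of $f$, and all certificates are at most $M^{O(1)-D/2}$. On the same event, if $\dist(v,w_i)\le M^{-3}$ and $t_i\le R$, then unit $i$ is output with certificate at most $M^{O(1)}/\sqrt{np_i}$.
\end{lemma}

\begin{proof}
The exponent in Step 1 is a concave quadratic in $z$ with maximum $0$, so it defines a probability. A kept input has law $\calN(\tau v,S^2)$, so $x'$ is standard Gaussian. The overall acceptance probability is
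\[
M^{-1}e^{-\tau^2/(2(1-M^{-2}))}\ge e^{-3}M^{-1}e^{-\tau^2/2}.
\]
By \eqref{eq:nR} the expected number of kept samples is at least $M^{D-2}$. With probability $1-M^{-10}$, at least half of the expected number are kept.

In the new coordinates, unit $i$ has parameters
\[
a_i'=a_i\norm{Sw_i},\qquad w_i'=\frac{Sw_i}{\norm{Sw_i}},\qquad b_i'=\frac{b_i+\tau\iprod{v,w_i}}{\norm{Sw_i}} .
\]
Here $1/M\le\norm{Sw_i}\le1$, and $s_m(S^{\otimes\ell}W^{\odot\ell})\ge M^{-\ell}/B$. Normalizing the columns cannot decrease this singular value. So the new problem is $(\ell,M^{\ell+3})$-regular, and Lemma~\ref{lem:base} applies. Changing back to $x$ multiplies errors by $M^{O(1)}$. A union bound over the at most $5M^2$ offsets proves the first claim.

For the second claim, take the grid point $\tau$ nearest to $-b_i/\iprod{v,w_i}$. Then $|b_i'|\le1$ and $|\tau|\le t_i+1/M$. Hence $\tau^2\le t_i^2+3$, which gives the stated certificate.
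\end{proof}

\section{Finding the Directions}\label{sec:global}

The algorithm keeps a list of triples and adds the output of every {\sc Scan} to it. Triples with the same direction are merged by smallest certificate, and each triple is oriented so that $\hat b_j\le0$. Let $F$ be the set of units on the list, and call the other units \emph{missing}. Write
\[
h(x)=\sum_{j\notin F}a_j\sigma(u_j^\top x-t_j).
\]
The step {\sc Fit} sets $g_0=\sum_{j\in F}\hat a_j\sigma(\hat w_j^\top x+\hat b_j)$, computes the empirical means $\hat\beta_0$ of $y-g_0(x)$ and $\hat\beta$ of $(y-g_0(x))x$, and returns $g=g_0+\hat\beta_0+\hat\beta^\top x$.

In case (iii) we may assume $\nu\ge M^{-3}$. Otherwise we add noise to reach this level. Since $\rho(\kappa)\le1+3\kappa$ and $t_i\le M$, this changes each $p_i^{-\rho_i}$ by at most a constant factor.

With $Z=y-g(x)$ and a small parameter $\theta$ fixed in \eqref{eq:theta}, define
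\[
\psi_r=\begin{cases}Z\cdot\one[|Z|>\theta]\cdot\one_\calB(x)&\text{in case (ii)},\\[2pt] \one[|Z|>\nu r]\cdot\one_\calB(x)&\text{in case (iii)}.\end{cases}
\]

\begin{algo}\label{alg:main}
Set $n=\lfloor N/M^4\rfloor$ and $R=\min\{2M,\sqrt{2\log(n/M^D)}\}$. Each estimate, each {\sc Fit} and each {\sc Scan} uses a fresh batch of $n$ samples.
\begin{enumerate}
\item Estimate $\hat f_{2\ell+1}$ and $\hat f_{2\ell+2}$. Decompose them by Lemma~\ref{lem:decomp}, and {\sc Scan} every direction found.
\item In cases (ii) and (iii), do one \emph{round} for each value $r^2=R^2/2,\ R^2/2+1,\dots$ below $R^2$. In a round, run {\sc Fit}, estimate $\E[\psi_rHe_{2\ell+1}(x)]$, decompose it by Lemma~\ref{lem:decomp}, and {\sc Scan} every direction found.
\item {\sc Scan} the direction of every triple on the list, and run {\sc Fit}. Output the list and $g$.
\end{enumerate}
\end{algo}

\paragraph{Overview of Analysis.}
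Define the \emph{difficulty} of unit $j$ by $r_j=\sqrt{\rho_j}\,t_j$, so that $e^{r_j^2/2}=p_j^{-\rho_j}$. The goal is to find all units with $r_j\le R$. Step 1 finds those with $t_j\le R/\sqrt2$. At the start of round $r$ we maintain the invariant
\begin{equation}\label{eq:inv}
t_j>R/\sqrt2\quad\text{and}\quad r_j>r\qquad\text{for every missing unit }j .
\end{equation}
A missing unit is \emph{due} in this round if $r_j^2\le\min\{r^2+1,R^2\}$. We show that $\psi_r$ is nonzero with probability about $e^{-r^2/2}$, and that its Hermite tensor is close to a low rank tensor in which every due unit has a coefficient of that same order. So about $e^{r^2/2}$ samples are enough to find the due units.

\subsection{Subtracting the Known Units}

\begin{lemma}\label{lem:fit}
Suppose the listed triples have errors $\epsilon_j\le M^{-3}$, and let $p_*=\max_{j\notin F}p_j$ (zero if no unit is missing). With probability $1-M^{-7}$, {\sc Fit} returns $g$ with $f-g=h+e$, where
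\begin{align*}
\norm h_2^2+\norm e_2^2&\le M^{O(1)}\big(p_*+\max_{j\in F}p_j\epsilon_j^2+1/n\big),\\
\sup_{x\in\calB}|e(x)|&\le M^{O(1)}\big(\sqrt{p_*}+\max_{j\in F}\epsilon_j+1/\sqrt n\big).
\end{align*}
\end{lemma}

\begin{proof}
Orient each unit in $F$ to agree with its estimate. Then $f=L+g_0+e_0+h$, where $L$ is affine and $e_0$ is the sum over $j\in F$ of the true unit minus its estimate. The $j$th term of $e_0$ is at most $M^{O(1)}\epsilon_j(1+\norm x)$ in absolute value. Because $\hat b_j\le0$, it is supported on two halfspaces of the form $\{w^\top x>t\}$ with $\norm w=1$ and $t\ge t_j-2\epsilon_j$. Since $t_j\epsilon_j\le1$, its squared norm is at most $M^{O(1)}p_j\epsilon_j^2$. Also $\norm{\sigma(u_j^\top x-t_j)}_2^2\le p_j$, which bounds $\norm h_2$.

Up to sampling error, $\hat L=\hat\beta_0+\hat\beta^\top x$ is the orthogonal projection of $L+e_0+h$ onto the affine functions. Thus $\norm{\hat L-L}_2\le\norm{e_0}_2+\norm h_2+M^{O(1)}/\sqrt n$. Put $e=e_0+L-\hat L$. Both bounds follow, since on $\calB$ an affine function is at most $2M^2$ times its $L_2$ norm.
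\end{proof}

Under \eqref{eq:inv} we have $p_*\le e^{-R^2/4}\le M^{-D/4}$. Together with Lemma~\ref{lem:scan}, this gives a constant $c_0$, independent of $D$, such that in every round
\begin{equation}\label{eq:theta}
Z=h(x)+e(x)+\nu\xi,\qquad |e|\le\theta:=M^{c_0-D/8}\ \text{ on }\calB .
\end{equation}

\subsection{Outliers Come from One Unit at a Time}

In case (iii) write $\alpha_j=|a_j|/\nu$, $z_j=u_j^\top x$ and $s_j=\alpha_j\sigma(z_j-t_j)$. By \eqref{eq:two} and \eqref{eq:inv}, every missing unit satisfies
\begin{equation}\label{eq:miss}
t_j\ge r/\sqrt2,\qquad r+\alpha_jt_j\ge r\sqrt{1+\alpha_j^2}.
\end{equation}
Two missing units may well be active together with probability far above $e^{-r^2/2}$. The next lemma shows that they rarely produce an outlier when they are. It is the only place where coherence is used.

\begin{lemma}\label{lem:cross}
In case (iii), assume \eqref{eq:miss}. There is $\gamma=\gamma(\mu)\in(0,1)$ such that
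\[
\Pr\Big[\text{at least two missing units are active, and }\ \xi+\sum_{j\notin F}s_j>r\Big]\le M^{O(1)}e^{-(1+\gamma)r^2/2}.
\]
\end{lemma}

\begin{proof}
We cover the event by $M^{O(1)}$ halfspaces in the variables $(x,\xi)$, each at squared distance at least $(1+\gamma)r^2$ from the origin. Raising any $\alpha_j<\sqrt8$ to $\sqrt8$ enlarges the event and preserves \eqref{eq:miss}. So assume that all $\alpha_j\ge\sqrt8$. Let $J$ be the set of active missing units, and let $J_0=\lceil4/(1-2\mu)\rceil$.

\emph{Suppose $|J|\ge J_0$.} The sum of the $z_j$ over some $J_0$ of these units exceeds $J_0r/\sqrt2$, and it has variance at most $J_0+\mu J_0^2$. This halfspace has squared distance at least
\[
\frac{r^2}{2/J_0+2\mu}\ge\frac{r^2}{1/2+\mu}.
\]

\emph{Suppose $|J|\ge2$ and some $j\in J$ has $\alpha_j>100$.} Then $t_j\ge0.99r$ by \eqref{eq:miss}. For any other $k\in J$ we have $z_j+z_k/4>1.166r$, and this sum has variance at most $21/16$. The squared distance is at least $1.03r^2$.

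\emph{Suppose $2\le|J|<J_0$ and $\alpha_j\le100$ for all $j\in J$.} The event implies
\[
\xi+\sum_{j\in J}\alpha_jz_j>r+\sum_{j\in J}\alpha_jt_j .
\]
Put $V=1+\sum_{j\in J}\alpha_j^2$ and $\Sigma=\sum_{j\ne k\in J}\alpha_j\alpha_k$, the latter over ordered pairs. The left side has variance at most $V+\mu\Sigma$. Squaring the second inequality in \eqref{eq:miss} gives $2r\alpha_jt_j+\alpha_j^2t_j^2\ge r^2\alpha_j^2$, and the first gives $t_jt_k\ge r^2/2$. Hence
\[
\Big(r+\sum_{j\in J}\alpha_jt_j\Big)^2\ge r^2\,(V+\Sigma/2).
\]
Since $\Sigma\ge8|J|$, we have $V\le1251\,\Sigma$. The squared distance is therefore at least
\[
r^2\,\frac{V+\Sigma/2}{V+\mu\Sigma}\ge r^2\Big(1+\frac{1/2-\mu}{1252}\Big).
\]

Each halfspace is determined by at most $J_0$ indices, so a union bound finishes the proof.
\end{proof}

\subsection{The Hermite Tensor of the Thresholded Residual}

\begin{lemma}\label{lem:round}
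Let $k=2\ell+1$. In cases (ii) and (iii), assume \eqref{eq:inv} and \eqref{eq:theta}. There are numbers $\lambda_j$, for $j\notin F$, such that:
\begin{enumerate}
\item $\big\lVert\E[\psi_rHe_k(x)]-\sum_{j\notin F}\lambda_ju_j^{\otimes k}\big\rVert\le M^{O(1)}\big(\theta+e^{-\gamma R^2/4}\big)e^{-r^2/2}$;
\item $\E[\psi_r^2]$ and all $|\lambda_j|$ are at most $M^{O(1)}e^{-r^2/2}$;
\item $|\lambda_j|\ge M^{-3}e^{-r^2/2}$ for every due unit $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $R\le2M$, the term $e^{-M^3}$ in \eqref{eq:ball} is at most $e^{-\gamma R^2/4}e^{-r^2/2}$. Since $R^2\ge D\log M$, for every missing unit we have $He_{k-2}(z)\ge1$ and $He_k(z)\ge1$ on $z\ge t_j$.

\emph{Case (ii).} Take $\lambda_j=a_j\varphi(t_j)He_{k-2}(t_j)$, so that $\sum_j\lambda_ju_j^{\otimes k}=\E[h\,He_k]$. Here $r_j=t_j$, so the claims about $\lambda_j$ are immediate. On $\calB$ we always have $|\psi_r-h|\le2\theta$, and $\psi_r=h=0$ if no missing unit is active. Some missing unit is active with probability at most $me^{-r^2/2}$. This bounds $\E[\psi_r^2]$, and \eqref{eq:ball} applied to $\psi_r-h$ gives the first claim.

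\emph{Case (iii).} Let $q=2\bPhi(r)$ and $G(s)=\Pr[|s+\xi|>r]-q$. The function $G$ is even, vanishes at $0$, increases in $|s|$, and satisfies $G(s)\le2\Pr[\xi+|s|>r]$. Take
\[
\lambda_j=\E[G(s_j)He_k(z_j)],\qquad\text{so that}\quad \E[G(s_j)He_k(x)]=\lambda_ju_j^{\otimes k}.
\]
By \eqref{eq:miss},
\[
\E[G(s_j)]\le2\Pr[\xi+\alpha_j(z_j-t_j)>r]\le2\bPhi(r)\le e^{-r^2/2}.
\]
So \eqref{eq:ball} gives the upper bound on $|\lambda_j|$.

If $e$ were zero, the probability of an outlier given $x$ would be
\[
\Pi(x)=q+G(h(x)/\nu)=q+\sum_{j\notin F}G(s_j)+\Gamma(x),
\]
where the last equality defines $\Gamma$. This term vanishes unless two missing units are active, and $|\Gamma|\le mG(\sum_js_j)$. Lemma~\ref{lem:cross} and $r^2\ge R^2/2$ give
\[
\E|\Gamma|\le M^{O(1)}e^{-\gamma R^2/4}e^{-r^2/2},\qquad\text{and hence}\qquad \E[\Pi]\le M^{O(1)}e^{-r^2/2}.
\]

Now we account for $e$. For $x\in\calB$,
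\[
\E[\psi_r\mid x]=\bPhi\big(r-(h+e)/\nu\big)+\bPhi\big(r+(h+e)/\nu\big).
\]
Here $|h|/\nu\le M^7$ and $|e|/\nu\le M^3\theta$. The bound on $(\log\bPhi)'$ gives $|\E[\psi_r\mid x]-\Pi(x)|\le M^{O(1)}\theta\,\Pi(x)$ on $\calB$. This bounds $\E[\psi_r^2]=\E[\psi_r]$. The constant $q$ is orthogonal to $He_k$, so \eqref{eq:ball} applied to $\E[\psi_r\mid x]-\Pi+\Gamma$ gives the first claim.

Finally, let $j$ be due. Since $r_j\le R$ and $t_j>R/\sqrt2$, we have $\rho_j<2$. Therefore $r_j+\alpha_jt_j=r_j\sqrt{1+\alpha_j^2}$. Consider the point
\[
(\xi^*,z^*)=\frac{r_j}{\sqrt{1+\alpha_j^2}}\,(1,\alpha_j).
\]
It has norm $r_j$ and satisfies $\xi^*+\alpha_j(z^*-t_j)=r_j>r$. Since $\xi^*\le r_j$, it also has $z^*\ge t_j$. On the event $\{\xi>\xi^*,\,z_j>z^*\}$, unit $j$ is therefore active and $\xi+s_j>r$. It follows that
\[
\lambda_j\ge\E[G(s_j)]\ge\bPhi(\xi^*)\bPhi(z^*)-q\,\bPhi(t_j)\ge\frac{e^{-r_j^2/2}}{2\pi(1+R)^2}-e^{-r^2/2}e^{-R^2/4}.
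\]
This is at least $M^{-3}e^{-r^2/2}$, because $r_j^2\le r^2+1$ and $D\log M\le R^2\le4M^2$.
\end{proof}

\subsection{Wrapping up the proofs}\label{sec:wrap}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We choose $D$ large compared with all the exponents written $O(1)$ and with their ratios to $\gamma$. We then choose $C$ large compared with $D$, so that $N\ge M^C$ implies \eqref{eq:nR}. There are at most $2M^2+1$ rounds, so Algorithm~\ref{alg:main} uses at most $M^4$ batches. Given the past, each use fails with probability at most $M^{-7}$. Assume that none fails. Then (a) follows from Lemma~\ref{lem:scan}.

In Step 1 the tensors have error $M^{O(1)}/\sqrt n\le M^{O(1)-D/2}e^{-R^2/4}$. A unit with $t_i\le R/\sqrt2$ has $A_i\ge e^{-R^2/4}/(3B)$. By \eqref{eq:roots} and Lemma~\ref{lem:decomp} its direction is found, and by Lemma~\ref{lem:scan} the unit is listed. In case (i) these are all the units with $r_i\le R$. In the other cases this establishes \eqref{eq:inv} for the first round.

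Consider a round that starts with \eqref{eq:inv}. By the second claim of Lemma~\ref{lem:round}, the sampling error of the tensor is at most
\[
M^{O(1)}\sqrt{e^{-r^2/2}/n}\le M^{O(1)-D/2}e^{-r^2/2}.
\]
By the first claim, the estimate is within $\eta=M^{O(1)-\gamma D/8}e^{-r^2/2}$ of $\sum_j\lambda_ju_j^{\otimes k}$. By the third claim and the choice of $D$, Lemma~\ref{lem:decomp} returns the direction of every due unit. Such a unit has $t_j\le r_j\le R$, so {\sc Scan} lists it. Thus the invariant is maintained, and after the last round every unit with $r_j\le R$ is listed.

If $R<2M$ then $e^{R^2/2}\ge N/(2M^{D+4})$. If $R=2M$ then every unit has $r_j\le R$. In both cases $N\ge M^Cp_i^{-\rho_i}$ implies $r_i\le R$. After Step 3, every listed unit with $t_i\le R$ has error $\epsilon_i\le M^{O(1)}/\sqrt{np_i}$. This proves (b).

For (c) we apply Lemma~\ref{lem:fit}. A listed unit has $p_j\epsilon_j^2\le M^{O(1)}/n$ if $t_j\le R$, and $p_j\le e^{-R^2/2}$ otherwise. A missing unit has $p_j^{\rho_j}\le e^{-R^2/2}$. The last two possibilities occur only when $R<2M$, and then $e^{-R^2/2}\le2M^{D+4}/N$. This gives the bound in (c). The affine part of $g$ takes two more ReLU units.

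Every call to Lemma~\ref{lem:decomp} has $\Lambda/\eta\le M^{O(1)}\sqrt N$, so the total time is at most $M^CN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Choose $n$ and $R$ as in Algorithm~\ref{alg:main}. Take an $M^{-3}$-net of the unit sphere with at most $(3M^3)^d$ points. For each $v$ in the net, run {\sc Scan}$(v)$ on each of the same $M^2$ independent batches. For a fixed pair $(v,\tau)$, each run fails with probability at most $2M^{-10}$. So at least half of the runs fail with probability at most $2^{M^2}(2M^{-10})^{M^2/2}$. By a union bound, with probability $1-M^{-2}$ a majority succeed for every pair.

For each pair, keep a triple if more than half of the runs contain a triple within twice its certificate. A kept triple is then within three times its certificate of a true unit. Any unit that Lemma~\ref{lem:scan} guarantees appears in all successful runs, so it is kept. After merging, every unit with $t_i\le R$ is listed with error $M^{O(1)}/\sqrt{np_i}$. Now run {\sc Fit}. Conclusions (a)--(c) follow as above, with $\rho_i=1$.

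For the converse, the two samples can be coupled to agree unless some input has $w^\top x>t$. This has probability at most $N\bPhi(t)\le Ne^{-t^2/2}/2$.
\end{proof}

\section{Statistical Query Lower Bound}\label{sec:sq}

Put $\alpha=a/\nu$ and $R=\sqrt{\rho(1/\alpha)}\,t$. Then $2\le R\le\sqrt2\,t$, and \eqref{eq:two} gives
\begin{equation}\label{eq:sqcond}
t\ge R/\sqrt2,\qquad R+\alpha t\ge R\sqrt{1+\alpha^2}.
\end{equation}
We rescale the label to $\eta=y/\nu$. The algorithm of Section~\ref{sec:global} uses just two kinds of evidence: averages of the labels and the frequency of outliers. The next inequality is the reason that nothing in between does better.

\begin{lemma}\label{lem:idj}
If $z\ge t$, $s=\alpha(z-t)$ and $|\eta|\le R$, then $z^2+(\eta-s)^2-\eta^2/2\ge R^2/2$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and \eqref{eq:sqcond},
\[
\sqrt{1+\alpha^2}\,\sqrt{z^2+(R-s)^2}\ge\alpha z+R-s=R+\alpha t\ge R\sqrt{1+\alpha^2}.
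\]
So $z^2+(R-s)^2\ge R^2$. The function $(\eta-s)^2-\eta^2/2$ is convex in $\eta$, with minimum $-s^2$ at $\eta=2s$. If $s\ge R/2$, its minimum on $[-R,R]$ is at $\eta=R$, and the claim follows. If $s\le R/2$, it suffices to show $z\ge\sqrt{R^2/2+s^2}$. The left side is affine in $s$ and the right side is convex. The inequality holds at $s=0$ by \eqref{eq:sqcond}, and at $s=R/2$ by the bound just proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $P_w$ be the law of $(x,\eta)$ for the network $f_w$, and let $P_0$ be its law for the zero network. Inner products of functions of $(x,\eta)$ are taken in $L_2(P_0)$. Write $z=w^\top x$ and $s=\alpha(z-t)$. The two laws agree on $\{z\le t\}$, and on $\{z>t\}$ the likelihood ratio is $\varphi(\eta-s)/\varphi(\eta)$. Define its truncated deviation from $1$ by
\[
H_w=H(z,\eta)=\one[t<z\le R,\ |\eta|\le R]\,\Big(\frac{\varphi(\eta-s)}{\varphi(\eta)}-1\Big),
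\]
and put $\chi=3R^3e^{-R^2/2}$. The assumption on $n$ gives $\chi\le1/(20n)$.

\emph{Truncation.} The part of $\{z>t\}$ that we removed has probability at most $3\bPhi(R)\le\chi$ under each law. Under $P_0$ this is clear. Under $P_w$ it is covered by the events $z>R$, $\xi<-R$ and $\xi+\alpha(z-t)>R$, and the last has probability at most $\bPhi(R)$ by \eqref{eq:sqcond}. So for every query $\psi$,
\begin{equation}\label{eq:trunc}
\big|\E_{P_w}\psi-\E_{P_0}\psi-\iprod{\psi,H_w}\big|\le\chi .
\end{equation}

\emph{Correlations.} We always have $|H|\le e^{R^2/2}$, so $\iprod{H_w,H_{w'}}\le e^{R^2}$. Suppose that $c=\iprod{w,w'}$ satisfies $|c|\le R^{-2}$. On $[0,R]^2$, the joint density of $(w^\top x,w'^\top x)$ divided by the product of its marginals is at most
\[
(1-c^2)^{-1/2}\exp\big(|c|R^2/(1-c^2)\big)\le4 .
\]
By Lemma~\ref{lem:idj} and $t^2\ge R^2/2$, for $|\eta|\le R$,
\[
\sqrt{\varphi(\eta)}\;\E_z|H(z,\eta)|\le\int_t^R\varphi(z)\,\frac{\varphi(\eta-s)+\varphi(\eta)}{\sqrt{\varphi(\eta)}}\,dz\le2R\,(2\pi)^{-3/4}e^{-R^2/4}.
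\]
Under $P_0$ the label is independent of $x$. Therefore
\[
\iprod{H_w,H_{w'}}\le4\int_{-R}^R\varphi(\eta)\big(\E_z|H(z,\eta)|\big)^2d\eta\le32(2\pi)^{-3/2}R^3e^{-R^2/2}\le\chi .
\]

\emph{One query.} Fix $\psi$ and let $\pi_0=\E_{P_0}\psi$. Replacing $\psi$ by $1-\psi$ if necessary, assume $\pi_0\le1/2$. Suppose the set $U$ of $w$ with $\iprod{\psi,H_w}>2\sqrt{\pi_0\chi}$ has measure $\beta>0$. We use the spherical cap bound $\Pr_w[|\iprod{w,v}|\ge c]\le2e^{-dc^2/2}$. Averaging $H_w$ over $U$, and using Cauchy--Schwarz with $\iprod{\psi,\psi}\le\pi_0$, we get
\[
4\chi\le\E_{w,w'\in U}\iprod{H_w,H_{w'}}\le\chi+e^{R^2}\cdot\frac{2e^{-d/(2R^4)}}\beta .
\]
Since $R^6\le d/8$ and $R^4\le4t^4$, this gives $\beta\le\frac12e^{-d/(16t^4)}$. The same holds for the opposite sign. By \eqref{eq:trunc}, outside a set of $w$ of measure $e^{-d/(16t^4)}$, the mean $\pi=\E_{P_w}\psi$ satisfies
\[
\Delta:=|\pi-\pi_0|\le2\sqrt{\pi_0\chi}+\chi .
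\]
For such $w$, the value $\pi_0$ is a valid answer. Otherwise $\Delta>1/n$ and $\pi(1-\pi)<n\Delta^2$, so that $\pi_0\le2\pi(1-\pi)+\Delta<3n\Delta^2$. Then $\Delta\le(2\sqrt{3/20}+1/20)\Delta<\Delta$, a contradiction.

\emph{Conclusion.} The oracle answers $\E_{P_0}\psi$ whenever this is valid. Fix the random bits of the algorithm, and consider the run in which all answers come from $P_0$. Except with probability $Qe^{-d/(16t^4)}$ over $w$, the actual run is this one, whose output does not depend on $w$.

A fixed unit vector has correlation at least $1/2$ with $w$ with probability at most $2e^{-d/8}$. Next suppose a fixed function $g$ is within $\norm{f_w}_2/2$ of both $f_w$ and $f_{w'}$. Then $\E[f_wf_{w'}]\ge\norm{f_w}_2^2/2$. On the other hand, the Hermite expansion and Cauchy--Schwarz give
\[
\E[f_wf_{w'}]\le(\E f_w)^2+|\iprod{w,w'}|\,\norm{f_w}_2^2\le\big(\bPhi(2)+|\iprod{w,w'}|\big)\norm{f_w}_2^2 .
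\]
So $|\iprod{w,w'}|\ge0.475$. By the cap bound, $g$ succeeds on a set of $w$ of measure at most $2e^{-d/9}$.
\end{proof}

\section{Conclusion}

We determined the power of $1/p$ needed to find a unit that switches with probability $p$, and the resulting learning curve. With exact labels, efficient algorithms reach the statistical limit. Any fixed amount of Gaussian noise opens a gap for statistical query algorithms, and the gap grows until the noise level reaches $|a|/\sqrt8$.

Our results have three limitations. The lower bound is in the statistical query model, and we do not know a reduction from a standard hard problem. The polynomial factors in $M$ are not optimized, so the thresholds are sharp only when $\log N$ is large compared with $\log M$. Finally, the exponents strictly between $1$ and $2$ need coherence below $1/2$. Nearly parallel units can cancel or reinforce one another's outliers, and finding the right exponent for them remains open.

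\end{document}
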